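# A Short Proof of the Sparse Recovery Guarantee for Bot Detection in Fringe Social Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ravazzi, Malandrino and Dabbene proposed to estimate the influence of $k$ bots among $n$ agents from sampled average opinions on $O(k\log(n/k))$ issues. We give a short, self-contained proof of their main error bound, with the same sample size, rate and exponentially small failure probability. The setting is that of bounded opinions, independent issues, random initial signs and $k\le n/2$. One conditional expectation controls the dynamics, and one exact averaging identity replaces the covering argument of compressed sensing. Two points of the published statement need correction, as a counterexample shows: the error constant must depend on the network, and the noisy minimizer need not be unique. We make the constant explicit and prove uniqueness once the error bound is below the smallest influence of a bot. The same two lemmas give an error bound for the greedy algorithm.**

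***Index Terms*—Opinion dynamics, identification, sparse recovery, empirical method.**

## I. INTRODUCTION

A MODERATOR who watches an anonymous forum can read what is posted, but cannot see who listens to whom. Automated accounts still leave a trace, because they never change their mind. In an averaging model, the long-run mean opinion on every issue is the same convex combination of the bots' opinions. Each issue is thus a noisy linear measurement of one sparse probability vector. Ravazzi, Malandrino and Dabbene [1] built a detection method on this observation.

### A. The Guarantee Under Study

We regard [1, Th. 2] as the main result of that work. It concerns $m\ge\chi_1k\log(n/k)$ issues, sampled at rate $\rho$ up to time $T$. It asserts that, with probability greater than $1-2e^{-\chi_2m}$, sparse least squares has a unique solution, whose error is at most
$$\frac{\chi_3}{\sqrt{\rho T(1-\lambda)}}.$$
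Here $\lambda$ is the spectral radius of the interaction matrix of the regular agents.

We prove this error bound for all $T\ge1$ and $0<\rho\le1$, with absolute $\chi_1,\chi_2$. Our $\chi_3$ depends explicitly on the network, and is absolute when that matrix is symmetric. Some dependence on the network is unavoidable. The uniqueness clause is false as printed, so we prove it under a condition on the horizon. Section V justifies both corrections.

### B. Literature Review and Main Contribution

Stubborn agents were used earlier to measure the impact of bots [2] and to identify networks by sparse recovery [3]. For the guarantee above, the only argument we know is that of [1]. It splits the observation error into three sums, estimates their correlations separately, and invokes the restricted isometry theorem of Baraniuk *et al.* [4].

The shortest proofs we know of that theorem [4], [5], [6] have three steps. They establish concentration for a fixed vector [7], construct nets of sparse unit vectors by a volume estimate, and pass from the nets to all sparse vectors by an approximation argument. For the greedy algorithm, [1] refers to [8] without giving a derivation.

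Our proof simplifies both halves of this route.

1. *Dynamics.* We do not split the error. The conditional expectation of its future sum is bounded, and the mean square estimate follows in one line.
2. *Recovery.* We apply concentration only to sums of signed coordinate vectors. Since the measurement matrix has unit columns, an exact identity transfers the estimate to every vector we need. The volume estimate and the approximation argument disappear.

These two steps already give the error bound in mean square, which is what the second-moment calculation in [1] supports. One more lemma gives the advertised exponential probability. No result from compressed sensing or from the concentration theory of Markov chains is assumed.

The devices we use have a history. Random sums of coordinate vectors are Maurey's empirical method [9]. The closest precedent for Lemma 1 is Oliveira's transfer principle [10, Lemma 5.1], which starts from a bound on all sparse vectors, whereas we start from a finite set. Random rounding serves related purposes in [11], [12]. Summing future conditional expectations goes back to Gordin [13], and Lemma 2 uses a perturbed test function in the sense of Kushner [14]. Another elementary Bernstein inequality for Markov chains is in [15]. The adaptation of simplex-constrained least squares to sparsity is known [16], as is the offset form of the least squares inequality [17]. Our greedy bound is a nonnegative counterpart of Maleh's [18].

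## II. MODELING OPINION FORMATION

### A. Dynamics on a Single Issue

We use the model of [1]. There are $n$ agents, and a set $\mathcal S$ of $k$ of them are bots. The standing hypothesis $k\ll n$ of [1] is taken to mean $1\le k\le n/2$. With the regular agents listed first, the latent opinions $x(t)$ and expressed opinions $y(t)$ satisfy
$$x(t+1)=(Q-\operatorname{diag}Q)\,y(t)+(\operatorname{diag}Q)\,x(t),\qquad Q=\begin{pmatrix}M&B\\0&I\end{pmatrix},\tag{1}$$
where $Q$ is row-stochastic. Let $p(t)\in\{0,1\}$ indicate whether an observation is made at time $t$. Let $\mathcal F_t$ be generated by $x(0)$ and the pairs $(y(j),p(j))$ with $j<t$.

*Assumption 1 (Topology):* In the graph of $Q$, a bot can be reached from every agent.

*Assumption 2 (Expressed Opinions):* We have $y(0)=x(0)$, $y(t)\in[-1,1]^n$ and $\mathbb E[y(t)\mid\mathcal F_t]=x(t)$.

In particular, $x(t)\in[-1,1]^n$. Throughout, $\|\cdot\|$ is the Euclidean norm and $e_j$ is the $j$th coordinate vector.

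### B. The Impact of Bots

By Assumption 1, all row sums of $M^n$ are less than one. Hence the spectral radius $\lambda$ of $M$ is less than one, and
$$Q^r\longrightarrow V=\begin{pmatrix}0&(I-M)^{-1}B\\0&I\end{pmatrix},\qquad QV=V.$$
The *influence centrality* is the probability vector $\gamma^\star=V^\top\mathbf 1/n$. Its support is $\mathcal S$, and $\gamma_{\min}:=\min_{j\in\mathcal S}\gamma^\star_j\ge1/n$. The limiting expected average opinion is $b=\langle\gamma^\star,y(0)\rangle$.

The speed of convergence enters through
$$\tau=\frac1n\sum_{r\ge0}\mathbf 1^\top M^r\mathbf 1,\qquad \kappa=1+(1-\lambda)\tau.$$
Thus $\tau$ is the mean time that the random walk $Q$ takes to reach a bot from a uniformly chosen agent. If $M$ is symmetric, then $\mathbf 1^\top M^r\mathbf 1\le n\lambda^r$, so $\kappa\le2$.

## III. BOT DETECTION AND ESTIMATION OF IMPACT

The process runs independently on $m$ issues, indexed by $\ell$.

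*Assumption 3 (Initial Opinions):* The variables $y_j(\ell,0)$ are independent uniform signs.

*Assumption 4 (Sampling):* On each issue, $p(t)$ is Bernoulli with mean $\rho\in(0,1]$, independently of $(\mathcal F_t,y(t))$.

*1) Estimating the Average Opinion:* Fix $T\ge1$ and put $N=T+1$. On each issue, compute
$$\hat b=\frac1{\rho N}\sum_{t=0}^T p(t)\,\frac{\mathbf 1^\top y(t)}n .$$
Set $A_{\ell j}=y_j(\ell,0)/\sqrt m$, $\xi_\ell=\hat b_\ell/\sqrt m$ and $\eta_\ell=\hat b_\ell-b_\ell$. Then $A$ has unit columns, and
$$\xi=A\gamma^\star+\eta/\sqrt m.$$

*2) Optimal Decoding:* Let $\Sigma_k$ be the set of probability vectors with at most $k$ nonzero entries. Define
$$\Delta(A,\xi)=\operatorname*{argmin}_{\gamma\in\Sigma_k}\|A\gamma-\xi\|.$$
This set is nonempty by compactness.

*3) Bot Matching Pursuit (BMP):* Algorithm 1 of [1] starts from $U=\emptyset$ and $\zeta=0$, and we run it for at most $k$ steps. Each step computes $c=A^\top(\xi-A\zeta)$ and stops if $\max_jc_j\le0$. Otherwise it adds a maximizing index to $U$, and chooses $\zeta$ to minimize $\|A\zeta-\xi\|$ among nonnegative vectors supported in $U$. The output $\hat\gamma_{\rm BMP}$ is the final $\zeta$.

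## IV. THEORETICAL ANALYSIS OF PERFORMANCE

All three theorems assume the setting above: $1\le k\le n/2$, independent issues, and Assumptions 1–4. The proofs are in the Appendix. Put $L=\tau+1/\rho$ and
$$\sigma:=4\sqrt{\frac LN}\ \le\ \frac{4\sqrt\kappa}{\sqrt{\rho T(1-\lambda)}}.\tag{2}$$

**Theorem 1:** $\ \mathbb E\|\eta\|^2/m\le\sigma^2/2$.

By (2), this gives [1, Th. 1], read in expectation as its proof there requires.

**Theorem 2 (Main Theorem):** Let $m\ge5600\,k\log(n/k)$. With probability greater than $1-2e^{-m/400}$, the matrix $A$ is injective on $\Sigma_k$ and every $\hat\gamma\in\Delta(A,\xi)$ satisfies
$$\|\hat\gamma-\gamma^\star\|\le12\sigma\le\frac{48\sqrt\kappa}{\sqrt{\rho T(1-\lambda)}}.\tag{3}$$
If $12\sigma<\gamma_{\min}$, then on the same event $\Delta(A,\xi)$ has exactly one element, and its support is $\mathcal S$.

The proof also gives (3) for least squares over the whole probability simplex, which is a convex problem.

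**Theorem 3:** Let $m\ge5600\,k(1+\sqrt k)^2\log(n/k)$. With probability greater than $1-2\exp\!\big(-m/(400(1+\sqrt k)^2)\big)$,
$$\|\hat\gamma_{\rm BMP}-\gamma^\star\|\le45\sqrt k\,\max(\sigma,\sigma^2).$$

*Remark 1 (The Published Greedy Bound):* The sample size condition of [1, Th. 3] implies ours when $\chi_1=5600$. The error is written there as $\chi k/(n\sqrt{\rho T(1-\lambda)})$, with $\chi$ unspecified. Example 2 shows that $\chi$ must depend on the network. If $\rho T\ge1$, then $\sigma\le4\sqrt{1+\tau}$, and Theorem 3 gives that form with $\chi$ depending only on $Q$. If $\rho T<1$, our $\chi$ also depends on $\rho$.

## V. EXAMPLES AND LIMITS OF PERFORMANCE

In both examples the network is a tree whose root is the only bot. Each other agent copies its parent, $y(t)=x(t)$, and $\rho=1$. Thus $\lambda=0$ and $\hat b=\langle\omega,y(0)\rangle$. Here $nN\omega_j$ counts the pairs $(i,t)$, $0\le t\le T$, for which the walk from $i$ toward the root is at $j$ at time $t$. The walk stays at the root once it arrives.

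The set $\Delta(A,\xi)$ consists of the $e_j$ that maximize $c_j=(A^\top\xi)_j$. Each $c_j$ is an average of $m$ bounded i.i.d. variables with mean $\omega_j$.

### A. Optimal Decoding

*Example 1:* Fix any $T\ge1$. Attach to the root two paths of $T$ agents each, and attach $N^2$ leaves to the far end of each path. Let $u,v$ be the children of the root. Then $nN\omega_u=nN\omega_v=T+N^2$. The count is $N^2$ at the root, and less than $T+N^2$ at every remaining agent.

By Hoeffding's inequality, $\Delta(A,\xi)\subseteq\{e_u,e_v\}$ except with probability exponentially small in $m$. The error is then $\sqrt2$. Since $T$ is arbitrary, $\chi_3$ cannot be absolute.

Next, $mnN(c_u-c_v)$ is a sum of $m$ bounded i.i.d. integer variables. They are symmetric, as one sees by exchanging the initial opinions of $u$ and $v$. For even $m$, let $W$ be the sum of the first $m/2$ of them. It takes $O(m)$ values, so Cauchy–Schwarz gives
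$$\mathbb P(c_u=c_v)=\sum_z\mathbb P(W=z)^2=\Omega(1/m).$$
Uniqueness therefore fails with probability $\Omega(1/m)$ for large even $m$. This eventually exceeds $2e^{-\chi_2m}$ for every $\chi_2>0$.

### B. Greedy Decoding

*Example 2:* Take a star and $T=1$. The root has weight $\omega_{\rm root}=\frac12+\frac1{2n}$, and every leaf has weight $\frac1{2n}$. As $m\to\infty$, the output of BMP tends almost surely to $\omega_{\rm root}e_{\rm root}$. Its error tends to $(n-1)/(2n)$. The bound in [1, Th. 3] thus requires $\chi\ge(n-1)/2$, even though $M=0$.

## VI. CONCLUSION

The error bound of [1] follows from two elementary facts: the expected future error of the dynamics is bounded by a hitting time, and the measurement matrix has unit columns. The proof also shows that sampling and slow propagation contribute additively to the squared error, through $(1/\rho+\tau)/(T+1)$.

## APPENDIX

*Proof of Theorem 1:* Fix an issue and omit its index. Define
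$$u_t=\frac{p(t)}{\rho}\,\frac{\mathbf 1^\top y(t)}n-b,\qquad g_t=\sum_{j=t}^T\mathbb E[u_j\mid\mathcal F_t],$$
so that $N\eta=\sum_{t=0}^Tu_t$ and $g_N=0$. By (1) and Assumptions 2 and 4,
$$\mathbb E[u_{t+r}\mid\mathcal F_t]=\tfrac1n\mathbf 1^\top Q^r\big(x(t)-Vx(0)\big).$$
The vector in parentheses vanishes on $\mathcal S$ and has entries in $[-2,2]$. The right side is therefore at most $\frac2n\mathbf 1^\top M^r\mathbf 1$ in absolute value. Summing over $r$, and using $|u_t|\le p(t)/\rho+1$, we obtain
$$|g_t|\le2\tau,\qquad |u_t|\le2/\rho,\qquad \mathbb E[\,|u_t|\mid\mathcal F_t]\le2.\tag{4}$$
Since $u_t$ is $\mathcal F_{t+1}$-measurable,
$$\mathbb E\eta^2=\frac1{N^2}\sum_{t=0}^T\mathbb E\big[u_t(u_t+2g_{t+1})\big]\le\frac{8L}N=\frac{\sigma^2}2.\qquad\blacksquare$$

**Lemma 1:** Let $0<\delta\le1$ and $m\ge1400\,\delta^{-2}k\log(n/k)$. With probability at least $1-e^{-m\delta^2/100}$,
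$$\big|\|Ah\|^2-\|h\|^2\big|\le\delta\|h\|^2\quad\text{for all }h\text{ with }\|h\|_1^2\le4k\|h\|^2.\tag{5}$$
This covers every $h$ with at most $4k$ nonzero entries.

*Proof:* Let $X$ be the inner product of a fixed unit vector with a vector of independent uniform signs. Termwise comparison with Gaussian moments gives $\mathbb EX^{2q}\le(2q-1)!!\le\frac38 2^qq!$ for $q\ge2$. Hence, for $|\theta|\le1/4$,
$$\mathbb Ee^{\theta X^2}\le1+\theta+\tfrac38\sum_{q\ge2}|2\theta|^q\le e^{\theta+3\theta^2}.$$
Markov's inequality with $\theta=\pm\delta/12$ shows that any fixed $z$ satisfies
$$\big|\|Az\|^2-\|z\|^2\big|\le\tfrac\delta2\|z\|^2\tag{6}$$
except with probability at most $2e^{-m\delta^2/48}$.

Put $s=4k$. There are at most $\binom{2n+s}{s+1}\le(en/k)^{5k}$ sums of $s+1$ vectors from $\{\pm e_1,\dots,\pm e_n\}$, with repetition allowed. As $n/k\ge2$, we have $2(en/k)^{5k}\le(n/k)^{14k}\le e^{m\delta^2/100}$. So (6) holds for all these sums with the stated probability. Fix such an $A$.

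Given $h$ as in (5), scale it so that $\|h\|_1=1$. Let $z$ be the sum of $s+1$ independent vectors, each equal to $\operatorname{sign}(h_j)e_j$ with probability $|h_j|$. Each summand has mean $h$, and both it and its image under $A$ have norm one. Expanding the squares gives
$$\frac{\mathbb E_z\|Az\|^2}{s+1}=1+s\|Ah\|^2,\qquad\frac{\mathbb E_z\|z\|^2}{s+1}=1+s\|h\|^2.$$
Now average (6) over $z$ and use $1\le s\|h\|^2$:
$$s\,\big|\|Ah\|^2-\|h\|^2\big|\le\tfrac\delta2\big(1+s\|h\|^2\big)\le\delta s\|h\|^2.\qquad\blacksquare$$

The next lemma is the exponential form of Theorem 1. It uses the Huber function
$$H(a)=\max_{|w|\le1}(wa-w^2),$$
which equals $a^2/4$ for $|a|\le2$ and $|a|-1$ otherwise.

**Lemma 2:** With probability at least $1-e^{-m/2}$, we have $\sum_\ell H(\eta_\ell)\le4m\sigma^2$.

*Proof:* Fix an issue and $|w|\le1$, and put $\theta=w/(16L)$. For $|a|,|d|\le1$, the bound $e^a\le1+a+a^2$ gives
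$$e^a(1+d)\le1+a+d+2|a|(|a|+|d|).$$
Take $a=\theta u_t$ and $d=\theta g_{t+1}$. By (4) and $\mathbb E[u_t+g_{t+1}\mid\mathcal F_t]=g_t$,
$$\mathbb E\big[e^{\theta u_t}(1+\theta g_{t+1})\mid\mathcal F_t\big]\le1+\theta g_t+8L\theta^2\le(1+\theta g_t)\,e^{16L\theta^2},$$
where the last step uses $|\theta g_t|\le1/2$. Iterating from $t=T$ down to $0$ yields
$$\mathbb Ee^{w\eta/\sigma^2}\le\tfrac32e^{w^2/\sigma^2}.$$
Markov's inequality, optimized over $w$, gives $\mathbb P(|\eta|\ge a)\le3e^{-H(a)/\sigma^2}$ for $a\ge0$. Since $H$ is even and is an increasing bijection of $[0,\infty)$,
$$\mathbb Ee^{H(\eta)/(2\sigma^2)}\le1+\int_1^\infty3r^{-2}\,dr=4.$$
By independence of the issues and Markov's inequality, the claim fails with probability at most $4^me^{-2m}\le e^{-m/2}$. $\blacksquare$

*Proof of Theorem 2:* Work on the events of Lemma 1, with $\delta=1/2$, and of Lemma 2. Their intersection has the required probability. Injectivity on $\Sigma_k$ follows from (5).

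Let $\hat\gamma$ be any probability vector with $\|A\hat\gamma-\xi\|\le\|A\gamma^\star-\xi\|$, and put $h=\hat\gamma-\gamma^\star$. The entries of $h$ sum to zero and are nonnegative outside $\mathcal S$. Hence $\|h\|_1\le2\sum_{j\in\mathcal S}|h_j|\le2\sqrt k\|h\|$, and (5) applies.

Put $w=\sqrt m\,Ah/4$, so that $|w_\ell|\le\|h\|_1/4\le1$. The choice of $\hat\gamma$ means that $\|4w-\eta\|\le\|\eta\|$, or equivalently $2\|w\|^2\le\langle w,\eta\rangle$. Therefore
$$\|h\|^2\le\frac{32}m\|w\|^2\le\frac{32}m\sum_\ell\big(w_\ell\eta_\ell-w_\ell^2\big)\le\frac{32}m\sum_\ell H(\eta_\ell)\le128\sigma^2.$$
Together with (2), this proves (3).

If $12\sigma<\gamma_{\min}$, every element of $\Delta(A,\xi)$ is positive on $\mathcal S$, and so has support exactly $\mathcal S$. By (5), $\|A\gamma-\xi\|^2$ is strictly convex on that face of the simplex. The minimizer is thus unique. $\blacksquare$

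*Remark 2 (Mean Square Version):* On the event of Lemma 1 alone, $\|w\|\le\|\eta\|/2$ gives $\|h\|^2\le8\|\eta\|^2/m$. By Theorem 1, the right side has mean at most $4\sigma^2$. This version does not need Lemma 2, and it allows the issues to share their sampling times.

*Proof of Theorem 3:* Work on the events of Lemma 1, with $\delta=1/(2+2\sqrt k)\le1/4$, and of Lemma 2. Put $\varepsilon=\eta/\sqrt m$. Summing $w|\eta_\ell|\le w^2+H(\eta_\ell)$ with $w=\min(1,\sigma)$ gives
$$\|A^\top\varepsilon\|_\infty\le\|\eta\|_1/m\le\nu:=5\max(\sigma,\sigma^2).$$

Consider the last iterate $(U,\zeta)$ for which $U\subseteq\mathcal S$. Put $h=\gamma^\star-\zeta$ and $c=A^\top(Ah+\varepsilon)$. For $j\notin\mathcal S$, applying (5) to $h\pm\|h\|e_j$ and subtracting gives $|\langle Ae_j,Ah\rangle|\le\delta\|h\|$. Thus
$$c_j\le\delta\|h\|+\nu.\tag{7}$$
Optimality of $\zeta$ gives $c_j\le0$ and $c_j\zeta_j=0$ for $j\in U$. Now (7) holds for every $j$: either the next index selected lies outside $\mathcal S$, or BMP stops with $\max_jc_j\le0$, or $U=\mathcal S$.

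Since $c_jh_j\le0$ on $U$ and $h_j\ge0$ outside $U$,
$$(1-\delta)\|h\|^2-\nu\sqrt k\|h\|\le\langle c,h\rangle\le(\delta\|h\|+\nu)\sqrt k\|h\|.$$
By the choice of $\delta$, this gives $\|h\|\le4\sqrt k\,\nu$.

Later steps cannot increase the residual. So $f=\gamma^\star-\hat\gamma_{\rm BMP}$, which has at most $2k$ nonzero entries, satisfies $\|Af+\varepsilon\|\le\|Ah+\varepsilon\|$. Expanding the squares and using (5),
$$\tfrac34\|f\|^2-2\sqrt{2k}\,\nu\|f\|\le\tfrac54\|h\|^2+2\sqrt k\,\nu\|h\|\le28k\nu^2.$$
Hence $\|f\|\le9\sqrt k\,\nu$, as claimed. $\blacksquare$
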